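# On jamming in proportioning algorithms for optimization problems with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

On a polyhedron, the projected gradient splits into two orthogonal parts, the free gradient $\boldsymbol\varphi$ and the chopped gradient $\boldsymbol\beta$. Two-phase gradient projection methods compare their sizes to decide when to leave a face. We ask whether the two parts can also serve as search directions, so that no projection onto the feasible set is needed. The resulting algorithm moves along $-\boldsymbol\beta$ when $\|\boldsymbol\beta\|_\infty>\Gamma\|\boldsymbol\varphi\|$. Otherwise it descends in the current face, using a continuous, uniformly positive definite preconditioner $M(\mathbf x)$. Steps are cut at the first bound they meet.

For a continuously differentiable objective, standard linesearch conditions and no constraint qualification, it is shown that a limit point is stationary whenever $\Gamma>(\kappa-1)/(2\sqrt\kappa)$, where $\kappa$ is the condition number of $M$ at that point. Without preconditioning, every $\Gamma>0$ is therefore admissible. The threshold is sharp. For each smaller $\Gamma>0$ there is a strictly convex quadratic program on a unit simplex, with condition number below $\kappa$, on which Newton directions and exact linesearches lead to nonstationary points from a relatively open set of starting points. Above the threshold, this Newton version solves strictly convex quadratic programs in finitely many steps.

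**Keywords** Polyhedral constraints · Proportioning · Chopped gradient · Feasible directions · Jamming

**Mathematics Subject Classification** 65K05 · 90C20 · 90C30

## 1 Introduction

This paper deals with feasible direction methods for the problem

$$\min f(\mathbf x)\quad\text{subject to}\quad \mathbf x\in\Omega:=\{\mathbf x\in\mathbb R^n: A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}.\tag{1}$$

Here $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$, the bounds $l_i<u_i$ may be infinite, and $\Omega$ contains more than one point. Nothing is assumed about the rank of the active constraints.

For bound constraints ($m=0$), Friedlander and Martínez [10] split the violation of the optimality conditions into a free gradient $\boldsymbol\varphi$ and a chopped gradient $\boldsymbol\beta$. In the algorithms of Dostál [6] and of Dostál and Schöberl [7] these vectors play two roles. They provide a *test*, since a face is explored as long as $\boldsymbol\beta$ is at most $\Gamma$ times as large as $\boldsymbol\varphi$. They also provide a *step*, since the face is then left along $-\boldsymbol\beta$. This is called proportioning.

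The splitting was extended to one equality constraint in [5], and to problem (1) by di Serafino, Hager, Toraldo and Viola [4]. These papers carry over the test but not the step. Their algorithms leave a face by gradient projection, as do those in [1, 12], and convergence comes from the projection steps [3]. Yet the algorithm in [4] computes the projected gradient at every iteration, and [4, Lemma 4] shows that $-\boldsymbol\beta$, when nonzero, is a feasible descent direction. It is natural to ask whether proportioning itself converges on a polyhedron.

The difficulty is that a step along $-\boldsymbol\beta$ now moves the free variables too. It can therefore be stopped by an arbitrarily close bound, and infinitely many such steps might accumulate at a nonstationary point. This failure is known as *jamming* or zigzagging. Wolfe [15] showed that it occurs for steepest feasible descent, and a classical remedy is to treat nearly active constraints as active [16].

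The closest earlier result we know concerns Rosen's method [14], which drops one constraint when a multiplier of the wrong sign is large compared with the gradient in the face. Du and Zhang [8, 9] proved its global convergence for linearly independent active constraints. Every direction of Rosen's method is the orthogonal projection of the negative gradient onto the subspace parallel to a face containing the iterate. In general $-\boldsymbol\beta$ is not of this form. Moreover, when faces are explored by Newton or preconditioned steps, the two kinds of step refer to different inner products.

We show that this mismatch decides the question. Suppose faces are explored with a continuous, uniformly positive definite matrix $M(\mathbf x)$, and let $\kappa$ be its condition number on the null space of $A$ at a limit point. If

$$\Gamma>\gamma(\kappa):=\frac{\kappa-1}{2\sqrt\kappa},$$

then, under standard linesearch conditions, the projected gradients tend to zero along every subsequence converging to that point. This is the property known for gradient projection [3]. We obtain it without projecting onto $\Omega$, and without activity tolerances, convexity or a constraint qualification.

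For $M=I$ the result covers every $\Gamma>0$. For Newton directions the threshold cannot be lowered, even for strictly convex quadratics on a simplex. In particular, the customary value $\Gamma=1$ [13] admits jamming as soon as $\kappa>3+2\sqrt2$. Thus a better direction within the faces can destroy convergence, which cannot happen for bound constraints.

Section 2 introduces the algorithm and describes how it could fail. Section 3 proves the convergence theorem by a central projection of the iterates from their limit. Section 4 treats quadratic programs, giving finite termination above the threshold and jamming below it. Section 5 contains some closing remarks.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf g=\nabla f$, $N(A)$ for the null space of $A$, and $P_C$ for the Euclidean projection onto a closed convex set $C$. The polar of a cone $C$ is $C^\circ$. A superscript $k$ denotes evaluation at $\mathbf x^k$. If a symmetric matrix $M$ is positive definite on $N(A)$, then $\kappa(M)$ is the ratio of the largest to the smallest value of $\mathbf v^TM\mathbf v$ over the unit vectors of $N(A)$.

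**Definition 1** For $\mathbf x\in\Omega$, the active set is $\mathcal A(\mathbf x):=\{i: x_i=l_i\text{ or }x_i=u_i\}$. The subspace parallel to the face of $\mathbf x$ and the tangent cone at $\mathbf x$ are

$$\begin{aligned}E_0(\mathbf x)&:=\{\mathbf v\in N(A): v_i=0\ \ \forall i\in\mathcal A(\mathbf x)\},\\ T(\mathbf x)&:=\{\mathbf v\in N(A): v_i\ge0\text{ if }x_i=l_i,\ \ v_i\le0\text{ if }x_i=u_i\}.\end{aligned}$$

**Definition 2** ([3, 4]) The projected, free and chopped gradients at $\mathbf x\in\Omega$ are

$$\nabla_\Omega f(\mathbf x):=P_{T(\mathbf x)}(-\mathbf g(\mathbf x)),\qquad\boldsymbol\varphi(\mathbf x):=P_{E_0(\mathbf x)}\mathbf g(\mathbf x),\qquad\boldsymbol\beta(\mathbf x):=-\nabla_\Omega f(\mathbf x)-\boldsymbol\varphi(\mathbf x).$$

Given $\Gamma>0$, the point $\mathbf x$ is *proportional* if $\|\boldsymbol\beta(\mathbf x)\|_\infty\le\Gamma\|\boldsymbol\varphi(\mathbf x)\|$.

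## 2 The free and the chopped gradient as search directions

A point is stationary exactly when $\nabla_\Omega f$ vanishes there, and $\|\nabla_\Omega f\|$ is lower semicontinuous on $\Omega$ [3, Lemmas 3.1 and 3.3]. By [4, Lemmas 2 and 4], every $\mathbf x\in\Omega$ satisfies

$$\boldsymbol\beta(\mathbf x)\perp E_0(\mathbf x),\qquad-\boldsymbol\beta(\mathbf x)\in T(\mathbf x),\qquad\mathbf g(\mathbf x)^T\boldsymbol\beta(\mathbf x)=\|\boldsymbol\beta(\mathbf x)\|^2.\tag{2}$$

Throughout, $M(\mathbf x)$ is a symmetric matrix that depends continuously on $\mathbf x\in\Omega$ and satisfies $\mathbf v^TM(\mathbf x)\mathbf v\ge\zeta\|\mathbf v\|^2$ on $N(A)$ for a fixed $\zeta>0$. It defines the direction

$$\mathbf p(\mathbf x):=\operatorname{argmin}\{\mathbf g(\mathbf x)^T\mathbf v+\tfrac12\mathbf v^TM(\mathbf x)\mathbf v:\ \mathbf v\in E_0(\mathbf x)\}.\tag{3}$$

The choice $M=I$ gives $\mathbf p=-\boldsymbol\varphi$, and $M=\nabla^2f$ gives the Newton direction in the face. To include conjugate gradients, we also admit directions satisfying, for a fixed $\chi\ge1$,

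$$\mathbf d^k\in E_0(\mathbf x^k),\qquad(\mathbf g^k)^T\mathbf d^k\le\chi^{-1}(\mathbf g^k)^T\mathbf p^k,\qquad\|\mathbf d^k\|\le\chi\|\mathbf p^k\|.\tag{4}$$

For $\mathbf d^k\in T(\mathbf x^k)$, let $\bar\alpha_k:=\sup\{\alpha:\mathbf x^k+\alpha\mathbf d^k\in\Omega\}\in(0,\infty]$. Our steplength conditions are modelled on those in [3]. Fix $\mu,\eta\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. A steplength $0<\alpha_k\le\min\{\bar\alpha_k,\alpha_{\max}\}$ is *admissible* if $\alpha=\alpha_k$ satisfies

$$f(\mathbf x^k+\alpha\mathbf d^k)\le f^k+\mu\alpha(\mathbf g^k)^T\mathbf d^k\tag{5}$$

and at least one of the following holds:

- $\alpha_k=\bar\alpha_k$, in which case the step is called *blocked*;
- $\alpha_k\ge\alpha_{\min}$;
- $\alpha_k\ge\eta\tilde\alpha_k$ for some $\tilde\alpha_k\in(0,\bar\alpha_k]$ that violates (5).

Along a descent direction, backtracking from $\min\{\bar\alpha_k,\alpha_{\max}\}$ with factor $\eta$ finds an admissible steplength.

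---

**Algorithm 1** (Proportioning on a polyhedron)

Choose $\mathbf x^0\in\Omega$ and $\Gamma>0$. For $k=0,1,\dots$:

1. If $\nabla_\Omega f^k=\mathbf 0$, stop.
2. (*Proportioning step*) If $\mathbf x^k$ is not proportional, set $\mathbf d^k=-\boldsymbol\beta^k$.
3. (*Face step*) If $\mathbf x^k$ is proportional, choose $\mathbf d^k$ satisfying (4), with $\mathbf d^k=\mathbf p^k$ whenever the previous step was blocked.
4. Set $\mathbf x^{k+1}=\mathbf x^k+\alpha_k\mathbf d^k$ with $\alpha_k$ admissible.

---

In the rest of this section and in Sect. 3, $\{\mathbf x^k\}$ is an infinite sequence generated by Algorithm 1.

**Lemma 1** *With $c_1=\min\{1,\zeta/\chi^3\}$, the following hold.*

*(a) $c_1\|\mathbf d^k\|^2\le-(\mathbf g^k)^T\mathbf d^k\le\max\{1,\chi\|M(\mathbf x^k)\|\}\,\|\mathbf d^k\|^2$.*

*(b) For each bounded set $U$ there is $c_2>0$ such that $\|\mathbf d^k\|\ge c_2\|\nabla_\Omega f^k\|$ whenever $\mathbf x^k\in U$.*

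*(c) $\|P_{T(\mathbf x^{k+1})}(-\mathbf g^k)\|\le\|\nabla_\Omega f^k\|$.*

**Proof** We omit the index $k$ in (a) and (b). Recall that $\|\nabla_\Omega f\|^2=\|\boldsymbol\varphi\|^2+\|\boldsymbol\beta\|^2$. For a proportioning step, (a) follows from (2), and (b) from $\|\boldsymbol\varphi\|<\|\boldsymbol\beta\|/\Gamma$.

For a face step, the optimality conditions of (3) give $-\mathbf g^T\mathbf p=\mathbf p^TM\mathbf p\ge\zeta\|\mathbf p\|^2$ and $-\mathbf g^T\mathbf p\ge\|\boldsymbol\varphi\|^2/\|M\|$. The first inequality and (4) yield the lower bound in (a). The second, with (4) and $-\mathbf g^T\mathbf d\le\|\boldsymbol\varphi\|\|\mathbf d\|$, yields $\|\boldsymbol\varphi\|\le\chi\|M\|\|\mathbf d\|$. This gives the upper bound in (a). It also gives (b), since $\|\boldsymbol\beta\|\le\sqrt n\,\Gamma\|\boldsymbol\varphi\|$.

For (c), write the Moreau decomposition $-\mathbf g^k=\nabla_\Omega f^k+\boldsymbol\nu$, where $\boldsymbol\nu\in T(\mathbf x^k)^\circ$ is orthogonal to $\nabla_\Omega f^k$. The vector $\boldsymbol\nu$ is also orthogonal to the subspace $E_0(\mathbf x^k)\subseteq T(\mathbf x^k)$, and hence to $\mathbf d^k$ for both kinds of step. Therefore

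$$\boldsymbol\nu^T(\mathbf y-\mathbf x^{k+1})=\boldsymbol\nu^T(\mathbf y-\mathbf x^k)\le0\qquad\forall\,\mathbf y\in\Omega,$$

so that $\boldsymbol\nu\in T(\mathbf x^{k+1})^\circ$. The left side of (c) is the distance from $-\mathbf g^k$ to this cone, and (c) follows. $\square$

Near a point $\bar{\mathbf x}\in\Omega$ it is convenient to freeze the gradient at $\bar{\mathbf g}:=\mathbf g(\bar{\mathbf x})$. Let $\bar{\boldsymbol\varphi}^k$ and $\bar{\boldsymbol\beta}^k$ be the free and chopped gradients at $\mathbf x^k$ of the linear function $\bar{\mathbf g}^T\mathbf x$, and let $\sigma_k:=\|P_{T(\mathbf x^k)}(-\bar{\mathbf g})\|$. These quantities depend only on which bounds are active, so they take finitely many values. Since projections are nonexpansive,

$$\max\Big\{\big|\sigma_k-\|\nabla_\Omega f^k\|\big|,\ \|\boldsymbol\varphi^k-\bar{\boldsymbol\varphi}^k\|,\ \tfrac12\|\boldsymbol\beta^k-\bar{\boldsymbol\beta}^k\|\Big\}\le\|\mathbf g^k-\bar{\mathbf g}\|.\tag{6}$$

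The next lemma reduces any failure to a convergent sequence of blocked steps. Reductions of this kind are standard at nonstationary limit points (cf. [8, 9]). Lemma 1(c) lets us include stationary ones.

**Lemma 2** *Suppose that a subsequence $\{\mathbf x^k\}_{k\in K}$ converges to $\bar{\mathbf x}$ and that $\inf_{k\in K}\|\nabla_\Omega f^k\|>0$. Then the whole sequence converges to $\bar{\mathbf x}$, and $\{\mathbf d^k\}$ is bounded and bounded away from zero. All but finitely many steps are blocked, and infinitely many are proportioning steps.*

**Proof** By (5) and Lemma 1(a),

$$f^k-f^{k+1}\ge\mu c_1\|\mathbf d^k\|\,\|\mathbf x^{k+1}-\mathbf x^k\|\ge\frac{\mu c_1}{\alpha_{\max}}\|\mathbf x^{k+1}-\mathbf x^k\|^2.\tag{7}$$

Hence $f^k$ decreases to $f(\bar{\mathbf x})$ and $\mathbf x^{k+1}-\mathbf x^k\to\mathbf 0$.

By (6), $\sigma_k>0$ for all large $k\in K$. Let $\delta>0$ be the least distance between distinct elements of the finite set $\{0,\sigma_0,\sigma_1,\dots\}$. Let $U$ be a ball of center $\bar{\mathbf x}$ and radius $R$ on which $\|\mathbf g-\bar{\mathbf g}\|<\delta/2$. If $\mathbf x^j\in U$, Lemma 1(c) gives $\sigma_{j+1}\le\sigma_j+2\|\mathbf g^j-\bar{\mathbf g}\|<\sigma_j+\delta$, and hence $\sigma_{j+1}\le\sigma_j$. Together with (6), (7) and Lemma 1(b), this provides $c_3>0$ such that

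$$\mathbf x^j\in U,\ \sigma_{j+1}>0\ \Longrightarrow\ \sigma_j>0,\quad\|\nabla_\Omega f^j\|\ge\delta/2,\quad f^j-f^{j+1}\ge c_3\|\mathbf x^{j+1}-\mathbf x^j\|.\tag{8}$$

Choose $k_0$ so that $f^{k_0}-f(\bar{\mathbf x})<c_3R/3$ and $\|\mathbf x^{j+1}-\mathbf x^j\|<R/3$ for $j\ge k_0$. Take $k\in K$, $k>k_0$, with $\sigma_k>0$ and $\|\mathbf x^k-\bar{\mathbf x}\|<R/3$. We claim that

$$\sigma_j>0\quad\text{and}\quad c_3\|\mathbf x^j-\mathbf x^k\|\le f^j-f^k,\qquad k_0\le j\le k.$$

This is true for $j=k$. If it is true for $j+1$, then $\|\mathbf x^{j+1}-\mathbf x^k\|<R/3$. Hence $\mathbf x^j\in U$, and (8) gives the claim for $j$.

Letting $k\to\infty$ in $K$, we obtain $\sigma_j>0$ and $c_3\|\mathbf x^j-\bar{\mathbf x}\|\le f^j-f(\bar{\mathbf x})$ for all $j\ge k_0$. Thus $\mathbf x^j\to\bar{\mathbf x}$. By (8) and Lemma 1, $\{\mathbf d^k\}$ is bounded and bounded away from zero, and so $\alpha_k\to0$.

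Suppose that infinitely many steps are not blocked. Along them, (5) is eventually violated by some $\tilde\alpha_k\le\alpha_k/\eta\to0$. The mean value theorem then gives points $\boldsymbol\xi^k\to\bar{\mathbf x}$ with

$$(\mathbf g(\boldsymbol\xi^k)-\mathbf g^k)^T\mathbf d^k>(1-\mu)c_1\|\mathbf d^k\|^2,$$

contrary to the continuity of $\mathbf g$. Finally, a blocked face step strictly enlarges the active set, so at most $n$ of them can be consecutive. $\square$

**Remark 1** If $m=0$, a proportioning step moves only active variables. It can be blocked only when one of them reaches its opposite bound, which is incompatible with $\mathbf x^{k+1}-\mathbf x^k\to\mathbf 0$. Hence the situation in Lemma 2 never arises for bound constraints, whatever $\Gamma>0$ and $M$ are.

## 3 Global convergence

For general polyhedra we impose the following condition at a limit point $\bar{\mathbf x}$.

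**Assumption 1** With $\bar\gamma:=\gamma(\kappa(M(\bar{\mathbf x})))$, either (i) $\Gamma>\bar\gamma$, or (ii) $\Gamma\ge\bar\gamma$, $m\ge1$ and no column of $A$ is zero.

The function $\gamma$ enters through a form of the Kantorovich inequality, whose short proof we include.

**Lemma 3** *Let $M$ be symmetric and positive definite on $N(A)$. If $\mathbf y,\mathbf w\in N(A)$ and $\mathbf y^T\mathbf w=0$, then*

$$\|\mathbf y\|\,|\mathbf y^TM\mathbf w|\le\gamma(\kappa(M))\,\|\mathbf w\|\;\mathbf y^TM\mathbf y.$$

**Proof** We may take $\|\mathbf y\|=\|\mathbf w\|=1$. Let $B$ be the symmetric operator $P_{N(A)}M$ on $N(A)$, with extreme eigenvalues $\lambda\le\Lambda$. Since $(\Lambda I-B)(B-\lambda I)$ is positive semidefinite,

$$(\lambda+\Lambda)\,\mathbf y^TB\mathbf y\ge\|B\mathbf y\|^2+\lambda\Lambda\ge2\sqrt{\lambda\Lambda}\,\|B\mathbf y\|.$$

Now use $(\mathbf y^TB\mathbf y)^2+(\mathbf w^TB\mathbf y)^2\le\|B\mathbf y\|^2$ and $(\lambda+\Lambda)^2/(4\lambda\Lambda)=1+\gamma(\Lambda/\lambda)^2$. $\square$

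The main step is a lemma about polygonal paths converging to the origin. We project the path centrally onto a level hyperplane of the linearized objective. There, each step moves straight away from a point determined by its direction. The hypotheses make the projected path drift outwards, although it must remain bounded.

**Lemma 4** *Let $X$ be a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, let $h$ be a linear functional on $X$, and let $\theta<1$. Suppose that*

$$\mathbf y^{k+1}=\mathbf y^k+\alpha_k\mathbf d^k,\quad\alpha_k>0,\qquad\mathbf y^k\in L_k,\qquad\mathbf y^k\to\mathbf 0,\qquad\mathbf d^k-\bar{\mathbf d}^k\to\mathbf 0,$$

*where $L_k$ is a subspace, $h(\bar{\mathbf d}^k)<0$, and the pairs $(L_k,\bar{\mathbf d}^k)$ take finitely many values. Suppose also that each index $k$ is assigned one of two types, with the following properties:*

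*(F) $\mathbf d^k\in L_k$, and $\bar{\mathbf d}^k$ minimizes $h(\mathbf v)+\frac12|\mathbf v|^2$ over $L_k$;*

*(P) $\langle\mathbf z,\bar{\mathbf d}^k/h(\bar{\mathbf d}^k)\rangle\le\theta|\mathbf z|^2$ for all $\mathbf z\in L_k$ with $h(\mathbf z)=1$.*

*Then only finitely many indices have type (P).*

**Proof** After discarding finitely many terms, $h(\mathbf d^k)$ is bounded above by a negative constant, and every combination of type and pair $(L_k,\bar{\mathbf d}^k)$ that occurs does so infinitely often. The numbers $h_k:=h(\mathbf y^k)$ decrease strictly to zero, so they are positive. Set

$$\mathbf z^k:=\frac{\mathbf y^k}{h_k},\qquad\mathbf a^k:=\frac{\mathbf d^k}{h(\mathbf d^k)},\qquad\bar{\mathbf a}^k:=\frac{\bar{\mathbf d}^k}{h(\bar{\mathbf d}^k)},\qquad t_k:=\frac{h_k}{h_{k+1}}-1>0.$$

Then $\mathbf a^k-\bar{\mathbf a}^k\to\mathbf 0$ and $C:=\sup_k|\mathbf a^k|<\infty$. From $\mathbf y^k-\mathbf y^{k+1}=(h_k-h_{k+1})\mathbf a^k$ we get

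$$\mathbf z^{k+1}=\mathbf z^k+t_k(\mathbf z^k-\mathbf a^k),\qquad\mathbf z^k=\sum_{j\ge k}\frac{h_j-h_{j+1}}{h_k}\,\mathbf a^j.\tag{9}$$

In particular, $|\mathbf z^k|\le C$. With $\psi_k:=\langle\mathbf z^k,\mathbf z^k-\mathbf a^k\rangle$, it follows that

$$|\mathbf z^{k+1}|^2\ge|\mathbf z^k|^2+2t_k\psi_k,\qquad|\mathbf z^{k+1}-\mathbf z^k|\le2Ct_k.\tag{10}$$

Since $\prod_{j<k}(1+t_j)=h_0/h_k\to\infty$, we have $\sum_kt_k=\infty$. As $\{\mathbf z^k\}$ is bounded, (10) implies

$$\liminf_{k\to\infty}\psi_k\le0.\tag{11}$$

For an index of type (P), $\psi_k\ge(1-\theta)|\mathbf z^k|^2+o(1)$. Because $h(\mathbf z^k)=1$, this is eventually bounded below by a positive constant. By (11), type (F) therefore occurs.

For an index of type (F), $\langle\bar{\mathbf d}^k,\mathbf v\rangle=-h(\mathbf v)$ on $L_k$, so $\bar{\mathbf a}^k=-\bar{\mathbf d}^k/|\bar{\mathbf d}^k|^2$. Both $\mathbf z^k$ and $\mathbf z^{k+1}$ lie in $L_k$. Hence

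$$\langle\mathbf z,\bar{\mathbf a}^k\rangle=|\bar{\mathbf a}^k|^2,\qquad|\mathbf z-\bar{\mathbf a}^k|^2=|\mathbf z|^2-|\bar{\mathbf a}^k|^2\qquad\text{for }\mathbf z\in\{\mathbf z^k,\mathbf z^{k+1}\},\tag{12}$$

and

$$\psi_k=|\mathbf z^k|^2-|\bar{\mathbf a}^k|^2+o(1).\tag{13}$$

Let $r$ be the largest value of $|\bar{\mathbf a}^k|$ over the indices of type (F). Call an index *outer* if it has type (F) and $|\bar{\mathbf a}^k|=r$. There are infinitely many outer indices. We show in three steps that all large indices are outer.

*Step 1: $|\mathbf z^k|\to r$.* By the bound for type (P), by (13), and because $|\bar{\mathbf a}^k|$ takes finitely many values, there are $c>0$ and an outer index $k_1$ such that $\psi_k\ge c$ for every non-outer $k\ge k_1$ with $|\mathbf z^k|\ge r$. For such $k$, (10) gives $|\mathbf z^{k+1}|\ge r$. For outer $k$, (12) gives $|\mathbf z^k|\ge r$ and $|\mathbf z^{k+1}|\ge r$. By induction,

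$$|\mathbf z^k|\ge r\ \text{ for all }k\ge k_1,\qquad\psi_k\ge c\ \text{ for all non-outer }k\ge k_1.\tag{14}$$

Fix $\epsilon>0$. For all sufficiently large $k$, the inequality $|\mathbf z^k|^2\ge r^2+\epsilon$ implies $\psi_k\ge\min\{c,\epsilon/2\}$, by (13) and (14). It then also implies $|\mathbf z^{k+1}|^2\ge r^2+\epsilon$. If it held for one such $k$, it would therefore hold for all later ones, contradicting (11). Thus $|\mathbf z^k|\to r$.

*Step 2: $\{\mathbf z^k\}$ converges.* Along the outer indices, (12) and Step 1 give $\mathbf z^k-\bar{\mathbf a}^k\to\mathbf 0$ and $\mathbf z^{k+1}-\bar{\mathbf a}^k\to\mathbf 0$. For non-outer $k\ge k_1$, (10) and (14) give

$$|\mathbf z^{k+1}-\mathbf z^k|\le\frac Cc\big(|\mathbf z^{k+1}|^2-|\mathbf z^k|^2\big).\tag{15}$$

Hence $\mathbf z^{k+1}-\mathbf z^k\to\mathbf 0$ along the whole sequence. If $j$ is the last outer index before $k>k_1$, summing (15) yields

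$$|\mathbf z^k-\mathbf z^{j+1}|\le\frac Cc\big(|\mathbf z^k|^2-r^2\big)\to0,$$

and $j\to\infty$ as $k\to\infty$. So the distance from $\mathbf z^k$ to the finite set $\{\bar{\mathbf a}^j:j\text{ outer}\}$ tends to zero. Since $\mathbf z^{k+1}-\mathbf z^k\to\mathbf 0$, the sequence converges to one element $\mathbf a^*$ of this set. Consequently $\bar{\mathbf a}^k=\mathbf a^*$ for all large outer $k$.

*Step 3: conclusion.* Put $\ell_k:=\langle\mathbf a^*,\mathbf z^k\rangle$. For large outer $k$, (12) gives the exact equalities $\ell_k=\ell_{k+1}=r^2$. For large non-outer $k$, (9), (14) and Step 2 give

$$\ell_{k+1}-\ell_k=t_k\big(\psi_k+\langle\mathbf a^*-\mathbf z^k,\mathbf z^k-\mathbf a^k\rangle\big)>0.$$

Thus $\{\ell_k\}$ is eventually nondecreasing, and it equals $r^2$ infinitely often. It is therefore eventually constant, and every large index is outer. $\square$

We can now prove the convergence result.

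**Theorem 1** *Let $\{\mathbf x^k\}$ be generated by Algorithm 1, and let $\{\mathbf x^k\}_{k\in K}$ be a subsequence converging to a point $\bar{\mathbf x}$ at which Assumption 1 holds. Then*

$$\lim_{k\in K,\ k\to\infty}\|\nabla_\Omega f(\mathbf x^k)\|=0.\tag{16}$$

*Moreover, $\bar{\mathbf x}$ is stationary for (1), and $-\mathbf g(\bar{\mathbf x})\in T(\mathbf x^k)^\circ$ for all large $k\in K$.*

**Proof** Suppose that (16) fails. Then Lemma 2 applies to a further subsequence. So $\mathbf x^k\to\bar{\mathbf x}$, there are infinitely many proportioning steps, and all late steps are blocked. In particular, all late face steps have $\mathbf d^k=\mathbf p^k$.

We check the hypotheses of Lemma 4, for large $k$, with

$$X=N(A),\quad\langle\mathbf v,\mathbf w\rangle=\mathbf v^TM(\bar{\mathbf x})\mathbf w,\quad h(\mathbf v)=\bar{\mathbf g}^T\mathbf v,\quad\mathbf y^k=\mathbf x^k-\bar{\mathbf x},\quad L_k=E_0(\mathbf x^k).$$

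For large $k$, every bound active at $\mathbf x^k$ is active at $\bar{\mathbf x}$, so $\mathbf y^k\in L_k$. For a face step, let $\bar{\mathbf d}^k$ minimize $h(\mathbf v)+\frac12|\mathbf v|^2$ over $L_k$; then (F) holds. For a proportioning step, let $\bar{\mathbf d}^k=-\bar{\boldsymbol\beta}^k$.

The pairs $(L_k,\bar{\mathbf d}^k)$ take finitely many values. By (6) and the continuity of $\mathbf g$ and $M$, we have $\mathbf d^k-\bar{\mathbf d}^k\to\mathbf 0$. Lemmas 1(a) and 2 then give $h(\bar{\mathbf d}^k)<0$ for large $k$.

It remains to verify (P). For large $k$, the pair $(\bar{\boldsymbol\varphi}^k,\bar{\boldsymbol\beta}^k)$ of a proportioning step recurs in infinitely many proportioning steps. Passing to the limit in the proportionality test along these steps gives

$$\|\bar{\boldsymbol\beta}^k\|_\infty\ge\Gamma\|\bar{\boldsymbol\varphi}^k\|.$$

Also $\bar{\boldsymbol\beta}^k\ne\mathbf 0$, since $h(\bar{\mathbf d}^k)<0$. It follows that $\|\bar{\boldsymbol\beta}^k\|>\bar\gamma\|\bar{\boldsymbol\varphi}^k\|$. This is immediate in case (i) of Assumption 1. In case (ii), a nonzero vector of $N(A)$ has at least two nonzero entries, so $\|\bar{\boldsymbol\beta}^k\|>\|\bar{\boldsymbol\beta}^k\|_\infty$. As there are finitely many pairs, some $\theta<1$ satisfies $\bar\gamma\|\bar{\boldsymbol\varphi}^k\|\le\theta\|\bar{\boldsymbol\beta}^k\|$ for all late proportioning steps.

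Let $\mathbf z\in L_k$ with $h(\mathbf z)=1$. Then $1=(\bar{\boldsymbol\varphi}^k)^T\mathbf z\le\|\bar{\boldsymbol\varphi}^k\|\|\mathbf z\|$. By (2), applied to the linear function $\bar{\mathbf g}^T\mathbf x$, we have $\mathbf z^T\bar{\boldsymbol\beta}^k=0$ and $h(\bar{\mathbf d}^k)=-\|\bar{\boldsymbol\beta}^k\|^2$. Lemma 3 yields

$$\Big\langle\mathbf z,\frac{\bar{\mathbf d}^k}{h(\bar{\mathbf d}^k)}\Big\rangle=\frac{\mathbf z^TM(\bar{\mathbf x})\bar{\boldsymbol\beta}^k}{\|\bar{\boldsymbol\beta}^k\|^2}\le\frac{\bar\gamma\,|\mathbf z|^2}{\|\mathbf z\|\,\|\bar{\boldsymbol\beta}^k\|}\le\frac{\bar\gamma\|\bar{\boldsymbol\varphi}^k\|}{\|\bar{\boldsymbol\beta}^k\|}|\mathbf z|^2\le\theta|\mathbf z|^2.$$

By Lemma 4 there are only finitely many proportioning steps. This contradiction proves (16).

Stationarity follows from lower semicontinuity. By (6) and (16), $\sigma_k\to0$ along $K$. Since $\sigma_k$ takes finitely many values, it vanishes for large $k\in K$, which is the last assertion. $\square$

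The last assertion says that the subsequence enters the face exposed by $-\mathbf g(\bar{\mathbf x})$. The link between this identification property and (16) is due to Burke and Moré [2]. Since $\gamma(1)=0$, we also obtain the following.

**Corollary 1** *If $M=I$, then for every $\Gamma>0$ all limit points of Algorithm 1 are stationary, and the projected gradients tend to zero along every bounded subsequence.*

**Remark 2** Algorithm 1 prescribes a face direction only after a blocked step. If the eigenvalues of $\nabla^2f$ lie between two positive constants, Newton directions satisfy (4) with $M=I$ and a suitable $\chi$. They can therefore be used with any $\Gamma>0$, provided that each face step following a blocked step is taken along $-\boldsymbol\varphi$.

## 4 Proportioning for quadratic programs

In this section $f$ is quadratic, with Hessian $H$ positive definite on $N(A)$, and $\mathbf x^*$ is the solution of (1). We take $M$ constant and explore the faces by projected preconditioned conjugate gradients [11].

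---

**Algorithm 2** (Proportioning with conjugate gradients)

Run Algorithm 1 with the following choices.

1. In a face step that follows an unblocked face step, set
$$\mathbf d^k=\mathbf p^k-\frac{(\mathbf p^k)^TH\mathbf d^{k-1}}{(\mathbf d^{k-1})^TH\mathbf d^{k-1}}\,\mathbf d^{k-1}.$$
In every other face step, set $\mathbf d^k=\mathbf p^k$.
2. In every step, set $\alpha_k=\min\{\bar\alpha_k,\hat\alpha_k\}$, where $\hat\alpha_k=-(\mathbf g^k)^T\mathbf d^k/(\mathbf d^k)^TH\mathbf d^k$.

---

These choices are allowed in Algorithm 1. After an unblocked step, $(\mathbf g^k)^T\mathbf d^{k-1}=0$. Hence every face step satisfies $(\mathbf g^k)^T\mathbf d^k=(\mathbf g^k)^T\mathbf p^k$ and $(\mathbf d^k)^TH\mathbf d^k\le(\mathbf p^k)^TH\mathbf p^k$, which gives (4) with $\chi=\kappa(H)^{1/2}$. By Lemma 1(a), whose proof does not involve the steplengths, $\hat\alpha_k$ lies between two positive constants. Finally, (5) holds with $\mu=1/2$.

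For $M=H$, an unblocked face step makes $\boldsymbol\varphi$ vanish, so every face step is a Newton step. We call this the *Newton version* of Algorithm 2.

### 4.1 Finite termination

**Theorem 2** *Let $H$ be positive definite on $N(A)$. If Assumption 1 holds for the constant matrix $M$ and $\Gamma\ge\gamma(\kappa(H))$, then Algorithm 2 stops at $\mathbf x^*$ after finitely many steps.*

**Proof** Suppose that the sequence is infinite. It lies in a bounded level set, so Theorem 1 gives $\mathbf x^k\to\mathbf x^*$ and $-\mathbf g(\mathbf x^*)\in T(\mathbf x^k)^\circ$ for large $k$. For large $k$, the nonzero vector $\mathbf y=\mathbf x^k-\mathbf x^*$ also lies in $E_0(\mathbf x^k)$. Hence $\mathbf g(\mathbf x^*)^T\mathbf y=0$ and, by (2), $\mathbf g(\mathbf x^*)^T\boldsymbol\beta^k\le0$.

Since $\mathbf g^k=\mathbf g(\mathbf x^*)+H\mathbf y$, it follows that

$$\mathbf y^TH\mathbf y=(\boldsymbol\varphi^k)^T\mathbf y\le\|\boldsymbol\varphi^k\|\|\mathbf y\|,\qquad\|\boldsymbol\beta^k\|^2\le\mathbf y^TH\boldsymbol\beta^k.$$

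As $\mathbf y^T\boldsymbol\beta^k=0$, Lemma 3 gives $\|\boldsymbol\beta^k\|\le\gamma(\kappa(H))\|\boldsymbol\varphi^k\|$. Thus all late iterates are proportional and all late steps are face steps. Only finitely many of these can be blocked.

After that, the algorithm is the preconditioned conjugate gradient method on a fixed affine space, and it reaches $\boldsymbol\varphi^k=\mathbf 0$ within $n$ steps. Proportionality then forces $\boldsymbol\beta^k=\mathbf 0$, so the algorithm stops, a contradiction. $\square$

The passage from identification to proportionality and termination follows the scheme of [6] and [4, Theorem 5]. The new ingredient is Theorem 1, which supplies identification without gradient projection steps.

### 4.2 Jamming below the threshold

For $n\ge5$ and $\omega>0$, consider the simplex

$$\Omega_{n,\omega}:=\{\mathbf x\ge\mathbf 0:\ x_1+x_2+x_3+\omega(x_4+\dots+x_n)=1\},$$

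and put

$$\hat{\mathbf x}:=\frac{(0,0,0,1,\dots,1)^T}{(n-3)\,\omega}\in\Omega_{n,\omega},\qquad\varepsilon:=\|\hat{\mathbf x}\|^2=\frac1{(n-3)\,\omega^2}.$$

The number $\varepsilon$ is small both for the unit simplex ($\omega=1$) with $n$ large, and for $n=5$ with $\omega$ large.

**Theorem 3** *Let $\kappa>1$ and $0<\Gamma<\gamma(\kappa)$. There is $\varepsilon_0>0$, depending only on $\kappa$ and $\Gamma$, with the following property. If $\varepsilon<\varepsilon_0$, there is a strictly convex quadratic $f$ with $\kappa(H)<\kappa$ such that the Newton version of Algorithm 2 on $\Omega_{n,\omega}$ converges to a nonstationary point from every feasible $\mathbf x^0$ that is sufficiently close to $\hat{\mathbf x}$ and has $x^0_1\ne x^0_2$.*

**Proof** Let $\mathbf e_i$ be the coordinate vectors, and set $\mathbf v_i:=\mathbf e_i-\hat{\mathbf x}\in N(A)$ for $i=1,2,3$. Then $\|\mathbf v_i\|^2=1+\varepsilon$ and $\mathbf v_i^T\mathbf v_j=\varepsilon$ for $i\ne j$. These vectors are orthogonal to

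$$Z:=\{\mathbf y\in N(A):y_1=y_2=y_3=0\},$$

and every $\mathbf y\in N(A)$ differs from $y_1\mathbf v_1+y_2\mathbf v_2+y_3\mathbf v_3$ by an element of $Z$. The unit vector $\mathbf s:=(\mathbf e_4-\mathbf e_5)/\sqrt2$ belongs to $Z$.

*The objective.* Fix $\rho\in(\Gamma,\gamma(\kappa))$ and define

$$\mathbf w:=\mathbf s+\rho\mathbf v_3+\frac{\varepsilon\rho}4(\mathbf v_1+\mathbf v_2),\qquad\tilde{\mathbf p}:=\mathbf s-\varepsilon\mathbf v_3.$$

Their inner products depend only on $\rho$ and $\varepsilon$. As $\varepsilon\to0$, we have $\|\tilde{\mathbf p}\|\to1$, $\tilde{\mathbf p}^T\mathbf w\to1$ and $\|\mathbf w\|^2\to1+\rho^2$. So the angle between the two vectors is eventually acute, and its tangent $\tau$ tends to $\rho$. Choose $\varepsilon_0\le1$ so that for $\varepsilon<\varepsilon_0$ the angle is acute and

$$0<\tau<\gamma(\kappa),\qquad\tfrac12\varepsilon\rho\sqrt{1+\varepsilon}<\Gamma,\qquad\Gamma\sqrt{\|\mathbf w\|^2-\rho^2}<\rho.\tag{17}$$

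Write $\mathbf w=\lambda\|\tilde{\mathbf p}\|(\mathbf q_1+\tau\mathbf q_2)$, where $\lambda>0$ and the vectors $\mathbf q_1=\tilde{\mathbf p}/\|\tilde{\mathbf p}\|$ and $\mathbf q_2\in N(A)$ are orthonormal. Let $H$ act as

$$\lambda\begin{pmatrix}1&\tau\\ \tau&1+2\tau^2\end{pmatrix}$$

in the basis $\mathbf q_1,\mathbf q_2$ of their span, and as $\lambda I$ on its orthogonal complement. Then $H\tilde{\mathbf p}=\mathbf w$, and $H$ maps $N(A)$ into itself. Its extreme eigenvalues are $\lambda\sqrt{1+\tau^2}\,(\sqrt{1+\tau^2}\pm\tau)>0$. Hence $\gamma(\kappa(H))=\tau$, and $\kappa(H)<\kappa$ because $\gamma$ is increasing. We take

$$f(\mathbf x):=\tfrac12(\mathbf x-\tilde{\mathbf x})^TH(\mathbf x-\tilde{\mathbf x}),\qquad\tilde{\mathbf x}:=\hat{\mathbf x}+\tilde{\mathbf p}.$$

The point $\tilde{\mathbf x}$ satisfies the equality constraint and has $\tilde x_1=\tilde x_2=0$ and $\tilde x_3=-\varepsilon$.

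*The proportionality test near $\hat{\mathbf x}$.* For feasible $\mathbf x$, let $\mathbf r:=-\mathbf g(\mathbf x)=\mathbf w-H(\mathbf x-\hat{\mathbf x})\in N(A)$. Near $\hat{\mathbf x}$ we have $\mathcal A:=\mathcal A(\mathbf x)\subseteq\{1,2,3\}$ and $r_1,r_2,r_3>0$. Hence $\nabla_\Omega f(\mathbf x)=\mathbf r\ne\mathbf 0$. With $J:=\{1,2,3\}\setminus\mathcal A$, we have $E_0(\mathbf x)=Z\oplus\operatorname{span}\{\mathbf v_j:j\in J\}$ and

$$-\boldsymbol\beta(\mathbf x)=\sum_{i\in\mathcal A}r_i\mathbf v_i-\frac{\varepsilon\sum_{i\in\mathcal A}r_i}{1+\varepsilon|J|}\sum_{j\in J}\mathbf v_j.\tag{18}$$

Indeed, the right side is orthogonal to $E_0(\mathbf x)$ and differs from $\mathbf r$ by an element of $E_0(\mathbf x)$.

We first evaluate the test for each active set with $\mathbf r=\mathbf w$. If $3\notin\mathcal A$, then

$$\|\boldsymbol\beta\|\le\Big\|\sum_{i\in\mathcal A}w_i\mathbf v_i\Big\|\le\tfrac12\varepsilon\rho\sqrt{1+\varepsilon},\qquad\|\boldsymbol\varphi\|\ge\mathbf s^T\mathbf w=1.$$

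If $3\in\mathcal A$, then $\|\boldsymbol\beta\|_\infty\ge|\beta_3|=\rho$ and $\|\boldsymbol\varphi\|^2\le\|\mathbf w\|^2-\rho^2$. Furthermore, for $i=1,2$,

$$\frac{(1+\varepsilon)w_i}{\varepsilon(w_i+w_3)}=\frac{1+\varepsilon}{4+\varepsilon}<\frac12.$$

By (17) and continuity, there is a closed ball $U$ about $\hat{\mathbf x}$ such that every feasible $\mathbf x\in U$ has $x_4,\dots,x_n>0$ and $r_1,r_2,r_3>0$, is proportional if and only if $x_3>0$, and satisfies

$$0<\frac{(1+\varepsilon)r_i}{\varepsilon(r_i+r_3)}\le\frac12,\qquad i=1,2.\tag{19}$$

*The steps.* Let $\mathbf x\in U$ be feasible with $x_1\ne x_2$, and put $\xi(\mathbf x):=\max\{x_1,x_2\}>0$. We follow the search direction $\mathbf d$ until a positive coordinate among the first three reaches zero. There are three cases.

(a) $x_3>0$. The unconstrained minimizer $\tilde{\mathbf x}$ lies in $\mathbf x+E_0(\mathbf x)$, so the Newton direction is $\mathbf d=\tilde{\mathbf x}-\mathbf x$. The third coordinate vanishes at $\alpha=x_3/(x_3+\varepsilon)<1$, and the first two are multiplied by $1-\alpha$.

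(b) $x_3=0$ and $x_1,x_2>0$. By (18), $d_1=d_2=-\varepsilon r_3/(1+2\varepsilon)$ and $d_3=r_3$. The smaller of $x_1,x_2$ reaches zero, the other becomes $|x_1-x_2|$, and $x_3$ becomes positive.

(c) $x_3=0$ and exactly one of $x_1,x_2$ is zero, say $x_1=0$. By (18),

$$d_1=r_1,\qquad d_2=-\frac{\varepsilon(r_1+r_3)}{1+\varepsilon},\qquad d_3=r_3.$$

When the second coordinate reaches zero, the third is positive and, by (19), the first lies in $(0,x_2/2]$. The case $x_2=0$ is symmetric.

In each case, both the steplength and the displacement are at most $C(\xi(\mathbf x)+x_3)$, with $C$ independent of $\mathbf x\in U$. Hence there is a smaller closed ball $U'$ about $\hat{\mathbf x}$ such that, for $\mathbf x\in U'$, the segment just described stays in $U$ and the steplength is below $\min\{1,1/\|H\|\}\le\hat\alpha$. For $\mathbf x\in U'$, this segment is therefore the step taken by the algorithm. The step is blocked, and its endpoint again has $x_1\ne x_2$.

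While the iterates stay in $U'$, steps of kind (a) alternate with steps of kind (b) or (c). Kind (b) occurs at most once, because afterwards $\min\{x_1,x_2\}=0$. The quantity $\xi$ never increases, and each step of kind (c) at least halves it. The values of $\xi$ at the start of the proportioning steps thus sum to at most $3\xi(\mathbf x^0)$.

A proportioning step starting with value $\xi$ has length at most $C\xi$, and the following face step has length at most $C(1+C)\xi$. Including a possible initial face step, the total length of the steps taken until the iterates first leave $U'$ is at most $C'\|\mathbf x^0-\hat{\mathbf x}\|$, with $C'$ independent of $\mathbf x^0$. If $\mathbf x^0$ is close enough to $\hat{\mathbf x}$, the iterates therefore never leave $U'$ and their path has finite length. They converge to a point of $U'$, where $\nabla_\Omega f=\mathbf r\ne\mathbf 0$. $\square$

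The active constraints in this example are linearly independent at every feasible point, so the failure is not caused by dependent constraints. By Corollary 1, Algorithm 2 with $M=I$ converges to the solution of the same problem, with the same $\Gamma$ and the same starting points.

Theorems 2 and 3 combine into an exact characterization.

**Corollary 2** *Let $\kappa\ge1$ and $\Gamma>0$. Consider all quadratic programs (1) in which $m\ge1$, $A$ has no zero column, and $H$ is positive definite on $N(A)$ with $\kappa(H)\le\kappa$. For the Newton version of Algorithm 2, the following are equivalent:*

*(i) on every such problem and from every feasible starting point, it stops at the solution or converges to it;*

*(ii) on every such problem and from every feasible starting point, it stops at the solution after finitely many steps;*

*(iii) $\Gamma\ge(\kappa-1)/(2\sqrt\kappa)$.*

**Proof** Theorem 2, with case (ii) of Assumption 1, shows that (iii) implies (ii). Clearly (ii) implies (i). If (iii) fails, Theorem 3 shows that (i) fails. $\square$

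## 5 Conclusions

The free and the chopped gradient can be used as search directions on any polyhedron of the form (1). Without preconditioning, the proportionality test alone prevents jamming, for every $\Gamma>0$ and every continuously differentiable objective. With a continuous, uniformly positive definite preconditioner of condition number at most $\kappa$, it does so for $\Gamma>(\kappa-1)/(2\sqrt\kappa)$. Below this value, jamming can occur for a strictly convex quadratic on a simplex.

These results concern convergence, not efficiency. We give no bound on the number of iterations, and computing $\boldsymbol\beta$ still requires a projection onto the tangent cone. We have not settled the case of equality in the threshold when $m\ge1$ and $A$ has a zero column. Preconditioners chosen independently on each face are also not covered.
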